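# When Does One Size Fit All? Three Layers Turn Any Average Gain into a Gain for Every Homophily Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) tend to beat an MLP on nodes with the majority homophily pattern and to lose on the others. Mao et al. asked whether one GNN can benefit all of these groups. We answer this question for undirected graphs, with no generative model for the graph or the labels. Under two non-degeneracy conditions, any predictor that beats the MLP on average can be mixed with explicit three-layer GNNs so that it wins on homophilic and heterophilic nodes at once. The margin does not depend on the size of the graph. With three or more classes, the same holds for finer homophily bins. The result covers accuracy under Gaussian features. When training labels are available as inputs, it also covers cross-entropy with arbitrary features and an arbitrary baseline. We prove that two layers do not suffice, and that the worst-case margin must decay exponentially in the degree. Finally, when nodes are separated by exact degree and homophily, the gains obey a zero-sum law if and only if the labels locally follow a Potts model.

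## 1 Introduction

Most graphs contain both homophilic nodes, which agree with most of their neighbors, and heterophilic nodes, which do not. Mao et al. [1] call this *structural disparity*. They found that GNNs improve on MLPs for the more common pattern and often fall behind for the rarer one, and Loveland et al. [2] made related observations. Later methods route nodes among several experts [3, 4]. A recent study still finds that recovering accuracy on the rare pattern often costs accuracy elsewhere [5]. These works leave open whether the trade-off belongs to particular models or to the problem itself.

The difficulty is that a node's group depends on the label being predicted. If groups were visible, we could use a separate predictor for each [6, 7]. But with two classes and known neighbor labels, deciding whether a node is homophilic is the same as classifying it.

A toy example shows both the obstacle and the way past it. Take two classes on a cubic graph. Suppose that, given all other labels, each node sides with the majority of its neighbors at odds 3:1. Heterophilic nodes are then pure label noise, and helping homophilic nodes must hurt them.

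Now choose adjacent nodes $i,j$ and fix the other labels so that $j$ casts the deciding vote for $i$, while $i$ does not for $j$. The rule at $i$ says that the odds ratio of $(y_i,y_j)$ is 9. The rule at $j$ says that it is 1. Such labels therefore cannot exist. On an undirected graph, a node's label changes its neighbors' homophily as well as its own, and this leaves a trace that a GNN can detect.

**Present work.** We turn this observation into a quantitative theory.

- **First**, we prove that any average gain can be converted into a gain on every homophily bin (Theorem 1). The worst-case margin is exponentially small in the degree, and this is unavoidable (Proposition 1).
- **Second**, we show that at the finest resolution a zero-sum law holds exactly for locally Potts labels (Theorem 2).
- **Third**, we show that depth three is optimal (Theorem 3), that performance disparity arises even in a single-pattern block model (Proposition 2), and that the predictor can be selected without minority labels (Proposition 3).

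## 2 Preliminaries

**Node classification.** Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none isolated. Node $v$ has neighbors $\mathcal N(v)$, closed neighborhood $\mathcal N[v]$, degree $d_v$ and label $y_v\in\{1,\dots,K\}$, where $K\ge2$. The dataset may be fixed, or random with any law. We write $\langle\cdot\rangle$ for the average over a uniformly random node and over the dataset.

A predictor outputs a probability vector $f_v$ at each node. A *mixture* of predictors is a fixed convex combination of their outputs. We define the *gain* $\Gamma_v(f)$ in two settings, with expectations conditional on the dataset.

**Setting A (accuracy).** The dataset is $(G,y)$. Features are independent given the dataset, with $x_v\sim N(\mu_{y_v},I)$ and affinely independent class means. For $K=2$ this is the feature model of [1]. Let $\varphi_c$ be the density of class $c$, and let $\pi$ be a positive prior. The MLP predicts $\arg\max_c\pi_c\varphi_c(x_v)$, which is the best feature-only rule when $\pi$ is the class distribution. We put $q_v=\pi$ and
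$$\Gamma_v(f)=\mathbb E f_v(y_v)-\Pr(\text{the MLP is correct at }v).$$

**Setting B (cross-entropy).** The dataset also contains arbitrary features and arbitrary baseline probability vectors $q_v$, such as the outputs of an MLP fitted on a separate split. Each node joins the training set $V_{\rm tr}$ with probability $p>0$, independently of the other nodes and of the dataset. Training labels may be used as inputs. We put
$$\Gamma_v(f)=\mathbb E[\log f_v(y_v)\mid v\notin V_{\rm tr}]-\log q_v(y_v).$$

In both settings we assume $q_v(c)\ge\alpha>0$ for all $v,c$. Then $\Gamma_v(f)\le1/\alpha$, and $\Gamma_v$ is concave in $f$.

**GNNs.** The input at a node consists of its feature, its degree and an independent continuous random tag. In Setting B it also includes $q_v$ and, on training nodes, the label. The *$R$-view* of $v$ is the rooted graph formed by the edges with an endpoint within distance $R-1$ of $v$. An *$R$-layer GNN* is a measurable function of the $R$-view and its inputs. Since tags are distinct, this is what $R$ rounds of message passing with unrestricted updates compute [11].

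**Node subgroups.** Let $k_v(c)$ be the number of neighbors of $v$ with label $c$. The homophily ratio is $h_v=k_v(y_v)/d_v$. For $m\ge2$, the *bins* collect the nodes with $h_v$ in
$$[0,\tfrac1m],\ (\tfrac1m,\tfrac2m],\ \dots,\ (\tfrac{m-1}m,1].$$
The heterophilic and homophilic groups of [1] are the case $m=2$. The *level* of $v$ is the finer statistic $(d_v,k_v(y_v))$. For a bin or level $S$, let $P_S=\langle\mathbf 1[v\in S]\rangle$ and $\Gamma_S(f)=\langle\Gamma_v(f)\mathbf 1[v\in S]\rangle/P_S$.

## 3 Improving on nodes with every structural pattern

Fix a cutoff $\Delta$ and call a node *light* if its degree is at most $\Delta$. Nodes of larger degree are allowed. For random datasets, fractions of nodes are understood in expectation.

**Definition 1 (Linked groups).** Write $S\to S'$ if at least a fraction $t$ of all nodes are light, lie in $S$, and can be moved to $S'$ by changing only their own label. The groups are *$t$-linked* if these arrows form a strongly connected digraph.

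For $K=m=2$, this asks that light nodes with $h_v>1/2$ and light nodes with $h_v<1/2$ each make up a fraction at least $t$ of the graph. In other words, structural disparity is present.

**Definition 2 (Anchor).** A node $i$ is an *anchor* if $d_i>m$ and it has a neighbor $j$ such that $\mathcal N[i]\ne\mathcal N[j]$ and every node of $\mathcal N(i)\cup\mathcal N(j)$ is light.

When $\Delta$ is the maximum degree, the anchors are the nodes of degree above $m$ whose component is not a clique.

**Assumption 1.** Either $m=2$ or $K\ge3$. The bins are $t$-linked, and at least a fraction $\nu$ of the nodes are anchors, where $t,\nu>0$.

Neither condition in the second sentence can be dropped (Appendix F.4).

**Organization.** Section 3.1 converts label statistics into gains. Section 3.2 shows that a useful statistic exists whenever the bins are weighted unequally. Section 3.3 combines the two, and Section 3.4 passes from bins to levels.

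### 3.1 How does label information become a gain?

Neighbor labels are hidden, but they can be estimated without bias. In both settings there are statistics $\xi_v(c)$, computed from the input at $v$ and independent across nodes given the dataset, such that
$$\mathbb E\,\xi_v(c)=\mathbf 1[y_v=c],\qquad|\xi_v(c)|\le\alpha B \tag{1}$$
for a constant $B\ge1$.

An *$R$-test* $T_v$ is a function of the $R$-view, its degrees, its baseline vectors, and its labels other than $y_v$. Expand $T_v$ in products of label indicators of distinct nodes, and replace each indicator by $\xi$. This gives an unbiased estimate $\widehat T_v$. The test has *bound* $\Lambda$ if $|\widehat T_v|\le\Lambda$. Put $e_v(c)=\mathbf 1[y_v=c]/q_v(c)$.

**Lemma 1 (Nudging).** There is $\kappa\in(0,1]$, depending only on the class means and $\pi$ in Setting A and equal to 1 in Setting B, with the following property. For every $R$-test $T$ with bound $\Lambda$, classes $c\ne c'$ and $0<\varepsilon\le\alpha/2$, an explicit $R$-layer GNN $f$ satisfies
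$$\Gamma_v(f)\ge\kappa\Big(\frac{\varepsilon}{\Lambda}\big(e_v(c)-e_v(c')\big)T_v-\frac{\varepsilon^2}{\alpha^2}\Big)\quad\text{for all }v.$$

Proof details for (1) and Lemma 1 are in Appendix B. For node weights $w_v\ge0$, define the *residual*
$$\operatorname{Res}_w(T,c,c')=\big\langle w_v\big(e_v(c)-e_v(c')\big)T_v\big\rangle.$$
By Lemma 1, any nonzero residual yields a positive weighted gain.

### 3.2 Why can the minority not be pure noise?

In the toy example, giving heterophilic nodes three times the weight of homophilic nodes would make every residual vanish. The next lemma rules this out, even approximately. Set
$$\theta=\frac{\alpha t}{2K^2},\qquad\eta_0=\frac{\nu\,\theta^{2m\Delta}}{8\Delta^5K^{2\Delta}},\qquad\Lambda=2\Delta^2(KB)^{2\Delta}.$$

**Lemma 2 (Rigidity).** There is a family $\mathcal T$ of $K^{O(\Delta)}$ 3-tests with bound $\Lambda$, depending only on $K,m,\Delta$, such that the following holds under Assumption 1. Let $w\ge0$ be constant on bins with $\langle w_v\rangle=1$, and let $0<s\le1$. If
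$$|\operatorname{Res}_w(T,c,c')|\le s\eta_0\quad\text{for all }T\in\mathcal T\text{ and }c\ne c',$$
then $\max w\le e^s\min w$.

The proof, in Appendix C, has three parts. Linking forces all weights to be comparable. Small residuals then force every labeling around an edge of a suitable shape to occur. Finally, the two endpoints of the edge must agree on its odds ratio, which forces the weights to be nearly equal.

### 3.3 When does one size fit all?

**Theorem 1 (One size fits all bins).** Consider Setting A or B under Assumption 1. Let $f$ be any predictor with average gain $\langle\Gamma_v(f)\rangle\ge\gamma>0$. There is a list $\mathcal F$ of $K^{O(\Delta)}$ three-layer GNNs such that some mixture $f^*$ of $\mathcal F\cup\{f\}$ satisfies
$$\Gamma_S(f^*)\ \ge\ \gamma^2\nu^2(c_0t)^{4m\Delta}\qquad\text{for every bin }S.$$
The constant $c_0>0$ depends only on $K,\alpha,B,\kappa$. The list depends on $\gamma,\nu,t,m,\Delta$ and the parameters of the setting, but not otherwise on the dataset.

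Proof details are in Appendix D. For every $R\ge3$, it follows that some $R$-layer GNN beats the baseline on every bin **if and only if** some $R$-layer GNN beats it on average. Neither the margin nor the size of the list depends on $n$, so the gain does not come from memorizing nodes.

The margin is small in the worst case, and it has to be.

**Proposition 1 (Exponential dependence is necessary).** Consider Setting A with $K=m=2$ and uniform $\pi$. There is $\gamma_0>0$, depending only on the class means, with the following property. For every odd $\Delta\ge3$ and $0<t\le\gamma_0/2$, some dataset satisfies Assumption 1 with $\nu=1$ and admits average gain at least $\gamma_0$, while every predictor has
$$\min_S\Gamma_S(f)\le2(4t)^{(\Delta-1)/2}.$$

For two groups and small $t$, the best margin that can be guaranteed is therefore $t^{\Theta(\Delta)}$. The construction is in Appendix F.1.

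### 3.4 What trade-off remains at the finest resolution?

A gain on a bin can hide losses on some of its levels. We now determine when such losses are forced. Let $\omega_v$ be the isomorphism class of the $R$-view of $v$, with its degrees and all labels except $y_v$.

**Definition 3 (Locally Potts labels).** The labels are *$R$-locally Potts* if there is $\beta\in\mathbb R$ such that, for a uniformly random node $v$,
$$\Pr(y_v=c\mid\omega_v)\ \propto\ \pi_c\,e^{\beta k_v(c)}.$$

The Potts model $\Pr(y)\propto\prod_v\pi_{y_v}\prod_{uv\in E}e^{\beta\mathbf 1[y_u=y_v]}$ has this property for every $R$.

**Theorem 2 (Zero-sum if and only if Potts).** In Setting A, let $G$ be fixed, connected and not complete. Let $y$ have any law, let $R\ge3$, and consider the levels with $P_{d,k}>0$.

(a) If the labels are $R$-locally Potts, then every $R$-layer GNN satisfies
$$\sum_{d,k}P_{d,k}\,e^{-\beta k}\,\Gamma_{d,k}(f)\le0.$$

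(b) Otherwise no inequality of this form holds, for any choice of positive coefficients. For every $\epsilon>0$, some $R$-layer GNN has a positive gain on one level and loses at most $\epsilon$ times that gain on each other level. If the levels are also $t$-linked for some $t>0$, some $R$-layer GNN gains on every level.

Proof details are in Appendix E.

**Summary.** A forced trade-off amounts to a weighting of the groups under which the graph becomes useless. On an undirected graph, such a weighting must act as an exponential in the number of agreeing neighbors. Under Assumption 1, bins are too coarse to express a nontrivial exponential. Levels can express one, and it works exactly for Potts labels.

## 4 Implications

### 4.1 Why deeper GNNs are needed

Mao et al. [1] observed that the advantage of deeper GNNs lies mainly on minority nodes. The next result shows that depth can be necessary for serving both groups, even when one layer already gives an average gain.

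**Theorem 3 (Two layers do not suffice).** Consider Setting A with $K=m=2$ and uniform $\pi$. There are arbitrarily large cubic graphs with fixed labels, satisfying Assumption 1 with $\Delta=3$, $t=1/4$ and $\nu=1$, on which:

(a) a one-layer GNN has a positive average gain that does not depend on $n$;

(b) every two-layer GNN has $\Gamma_{\rm homo}(f)+\Gamma_{\rm hetero}(f)\le0$.

By Theorem 1, three layers gain on both groups of these same graphs. The construction is in Appendix F.2.

### 4.2 Performance disparity in a single-pattern model

Consider the ordinary contextual stochastic block model (CSBM) in Setting A with uniform $\pi$. Labels are independent and uniform on two classes. Edges have probability $a/n$ within classes and $b/n$ between them, for fixed $a,b>0$, and isolated nodes are ignored. Let $\rho=\|\mu_1-\mu_2\|$, let $\Phi$ be the standard normal distribution function, and let $A(d,k)$ be a predictor's accuracy on level $(d,k)$.

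**Proposition 2.** For fixed $d$ and $k\ne d/2$, every predictor satisfies
$$A(d,k)\le\Phi\big(\rho-\Phi^{-1}(A(d,d-k))\big)+o(1)\qquad(n\to\infty).$$

The MLP has accuracy $\Phi(\rho/2)$ on every level and attains this bound. Any non-vanishing gain at homophily $h\ne1/2$ therefore forces a loss at $1-h$ among nodes of the same degree. A crossing of GNN and MLP accuracy at this resolution is thus not evidence of a flawed architecture or of a latent mixture of patterns. The proof is in Appendix F.3.

### 4.3 Serving the minority without minority labels

The out-of-distribution split of [1] provides labels only on majority nodes. Once the class means are known, selecting the mixture in Theorem 1 requires no labels at all.

**Proposition 3.** In Setting A, fix $(G,y)$ with maximum degree at most $\Delta$ and $P_S\ge t$ for all bins. Suppose that some mixture of $N$ given $R$-layer GNNs gains at least $\delta>0$ on every bin. From $G$, the features, the class means, $\pi$ and $\delta$, one can select a mixture whose realized gain is at least $\delta-\epsilon$ on every bin, with probability at least $1-C/(n\epsilon^2)$. Here $C$ depends only on $N,R,K,B,m,\Delta,t$.

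The class means do not depend on the structural pattern, so majority nodes supply unbiased samples of them. Proof details are in Appendix G.

## 5 Conclusion & Discussion

On non-degenerate undirected graphs, beating the MLP on the structural majority never requires losing to it on the minority. Three layers suffice to share a gain between the groups, and two do not. A strict zero-sum law appears at the resolution of exact degree and homophily, and there only for Potts labels. Limitations are discussed in Appendix H.

# Appendix

## A Related work

**Structural disparity.** Mao et al. [1] give an upper bound on subgroup error, and Loveland et al. [2] analyze particular linear GNNs. Zeng et al. [3] study the training loss and expressive power of an MLP–GNN gate. Baranwal [17] studies the value of depth for the average error in the sparse CSBM.

The closest positive result is that of Han et al. [4]. In a sufficiently dense two-pattern block model, applying a different filter to each pattern makes the nodes linearly separable. Our result differs in two ways:

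- Their theorem applies each filter to the true pattern class. Our predictors are never told a node's group.
- They obtain separability within one random model. We obtain a smaller gain on general graphs, together with impossibility results for whole classes of predictors.

**Group guarantees.** Multi-group learning [6, 7] treats groups that are functions of the input. Correcting a predictor along a residual is the idea of multiaccuracy boosting [12]. Passing between group objectives and weighted objectives is standard [13], and the separation argument in Appendix E is that of proper efficiency [14]. Estimating label statistics by inverting the noise channel comes from universal denoising [15].

**Compatible conditional distributions.** The odds-ratio identity is classical [8, 9]. Noisy majority rules are known to violate detailed balance on lattices of dimension above one [10]. Our contribution is to connect these facts to subgroup gains, and to prove a stable three-hop version for general graphs and labelings with no positivity assumption. Realizing symmetric neighborhood statistics by a finite graph, as in Appendix F.2, is a standard technique; see [16].

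## B Proof details of Lemma 1

**Label estimates.** In Setting A, Gaussian densities with distinct means are linearly independent, so the Gram matrix $H_{cc'}=\int\varphi_c\varphi_{c'}$ is invertible. Take
$$\xi_v(c)=\sum_{c'}(H^{-1})_{cc'}\varphi_{c'}(x_v).$$
This is bounded and has mean $(H^{-1}H)_{c,y_v}=\mathbf 1[y_v=c]$. In Setting B, take $\xi_v(c)=\mathbf 1[v\in V_{\rm tr},\,y_v=c]/p$. This proves (1).

Let $Z=\widehat T_v/\Lambda\in[-1,1]$. Given the dataset, $Z$ has mean $T_v/\Lambda$ and is independent of the random inputs at $v$.

**Setting B.** Obtain $f_v$ from $q_v$ by adding $\varepsilon Z$ to coordinate $c$ and subtracting it from coordinate $c'$. This is a probability vector, and
$$f_v(y_v)/q_v(y_v)=1+u,\qquad u=\varepsilon Z\big(e_v(c)-e_v(c')\big).$$
Since $|u|\le\varepsilon/\alpha\le1/2$, we have $\log(1+u)\ge u-u^2$. Taking expectations gives the claim.

**Setting A.** For $l\ne c'$, let $u_l(x)=\log\big(\pi_l\varphi_l(x)/\pi_{c'}\varphi_{c'}(x)\big)$. By affine independence, $(u_l)_{l\ne c'}$ is a nondegenerate Gaussian vector under class $c'$. Hence the event
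$$-\varepsilon<u_c<0,\qquad-1<u_l<0\quad(l\ne c,c')$$
has probability at least a constant times $\varepsilon$. The MLP predicts $c'$ on this event.

Gaussian laws have no atoms. So for a sufficiently small $\kappa$, the same for all pairs of classes and all $\varepsilon$, the event has a subset $A_{c'\to c}$ with
$$\pi_{c'}\int_{A_{c'\to c}}\varphi_{c'}=\kappa\varepsilon,\qquad\pi_c\int_{A_{c'\to c}}\varphi_c\ge(1-\varepsilon)\kappa\varepsilon.$$
Define $A_{c\to c'}$ in the same way.

Our predictor follows the MLP with two exceptions. On $A_{c'\to c}$ it switches to $c$ with probability $Z_+$, and on $A_{c\to c'}$ it switches to $c'$ with probability $Z_-$. If $y_v=c$, its gain is at least
$$\frac{\kappa\varepsilon}{\pi_c}\big((1-\varepsilon)\mathbb EZ_+-\mathbb EZ_-\big)\ge\frac{\kappa\varepsilon}{\pi_c}(\mathbb EZ-\varepsilon).$$
If $y_v=c'$, the same bound holds with $-Z$ and $\pi_{c'}$. For any other label the gain is zero. Since $1/\pi_l\le1/\alpha^2$, the lemma follows. ∎

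## C Proof details of the rigidity lemma

### C.1 The tests

**Star tests.** For bins $S,S'$ and classes $c\ne c'$, let $T_v$ indicate that $v$ is light, would lie in $S$ with label $c$, and would lie in $S'$ with label $c'$. This is a 1-test with bound $(KB)^\Delta$.

**Window tests.** Call an ordered pair $(i,j)$ of adjacent nodes *admissible* if all of $\mathcal N(i)\cup\mathcal N(j)$ is light. Split the other nodes of this set into three blocks: the common neighbors, the neighbors of $i$ only, and the neighbors of $j$ only. The block sizes $(n_0,n_1,n_2)$ are the *shape* of the pair. There are at most $\Delta^3$ shapes. The *density* of a shape is the expected number of admissible pairs with that shape, divided by $n$.

A *window* $W=(v_1,\dots,v_L)$ lists $i$, then $j$, then the three blocks, each in any order. Its length satisfies $L\le2\Delta$. For a fixed shape, let $\sum'_W$ denote the sum over its windows divided by $n_0!\,n_1!\,n_2!$, so that each pair has total weight one.

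For a pattern $\sigma\in\{1,\dots,K\}^L$ and a position $\ell$, define
$$T^{\sigma,\ell}_v=\sum\nolimits'_{W:\,v_\ell=v}\ \prod_{l\ne\ell}e_{v_l}(\sigma_l).$$
If $v$ lies in a window of $(i,j)$, then $i$ and $j$ are both within distance two of $v$. All edges at $i$ and $j$ therefore belong to the 3-view of $v$, so this is a 3-test. A node lies in the windows of at most $2\Delta^2$ admissible pairs, so the test has bound $2\Delta^2B^{2\Delta}$.

Let $\mathcal T$ consist of all star tests and all window tests.

### C.2 Compatibility along an edge

For positive weights $w(d,k)$ and $0\le a\le d-1$, define
$$D_d(a)=\log\frac{w(d,a+1)}{w(d,a)},\qquad J_d(a)=D_d(a)+D_d(\bar a),$$
where $\bar a=d-1-a$ if $K=2$, and $\bar a=0$ if $K\ge3$.

**Lemma 3.** Let $w(d,k)\in[r,1]$ with $r>0$, and put $w_v=w(d_v,k_v(y_v))$. Fix a shape of density at least $\tau_0>0$, and set
$$d=1+n_0+n_1,\qquad d'=1+n_0+n_2,\qquad\tau=\tfrac12\tau_0(r/K)^{2\Delta}.$$
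Suppose all window residuals have absolute value at most $\eta\le\tau/(2\Delta)$. Put $\zeta=4\eta/(r\tau)$. Then:

(i) $|J_d(z+a)-J_{d'}(z+b)|\le\zeta$ for $0\le z\le n_0$, $0\le a\le n_1$ and $0\le b\le n_2$.

(ii) If $n_1+n_2\ge1$, then $|J_d(k+1)-J_d(k)|\le2\zeta$ for $0\le k\le d-2$.

*Proof.* Define
$$Q(\sigma)=\frac1n\mathbb E\sum\nolimits'_W\prod_le_{v_l}(\sigma_l),\qquad Q_\ell(\sigma)=\frac1n\mathbb E\sum\nolimits'_Ww_{v_\ell}\prod_le_{v_l}(\sigma_l).$$
Then $rQ\le Q_\ell\le Q$. If $\sigma$ and $\sigma'$ differ only at position $\ell$, then
$$|Q_\ell(\sigma)-Q_\ell(\sigma')|=|\operatorname{Res}_w(T^{\sigma,\ell},\sigma_\ell,\sigma'_\ell)|\le\eta. \tag{2}$$

*Every pattern occurs.* Since $e_v(y_v)\ge1$, some pattern has $Q\ge\tau_0K^{-2\Delta}$. By (2), changing one position gives $Q(\sigma')\ge rQ(\sigma)-\eta$. Any pattern can be reached in at most $2\Delta$ changes, so
$$Q(\sigma)\ge2\tau-2\Delta\eta\ge\tau\quad\text{for all }\sigma.$$
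Thus $Q_\ell\ge r\tau$, and (2) gives
$$|\log Q_\ell(\sigma)-\log Q_\ell(\sigma')|\le\zeta/4. \tag{3}$$

*The endpoints agree on the odds ratio.* Give label 1 to $z$, $a$ and $b$ positions of the three blocks, and label $K$ to the rest of the blocks. For $c,c'\in\{1,2\}$, let $Q^{cc'}$ be the value of $Q$ when the first two positions are labeled $c,c'$.

Put $A=z+a$. Among the neighbors of $i$ other than $j$, exactly $A$ have label 1 and $\bar A$ have label 2. The pattern determines the weight of $i$. Applying (3) at position 1 shows that both
$$\log\frac{w(d,A+1)\,Q^{11}}{w(d,\bar A)\,Q^{21}}\qquad\text{and}\qquad\log\frac{w(d,\bar A+1)\,Q^{22}}{w(d,A)\,Q^{12}}$$
have absolute value at most $\zeta/4$. Adding them gives
$$\Big|\log\frac{Q^{11}Q^{22}}{Q^{12}Q^{21}}+J_d(z+a)\Big|\le\frac\zeta2.$$
Position 2 gives the same inequality with $J_{d'}(z+b)$. This proves (i).

For (ii), first suppose $n_1\ge1$. Write $k=z+a$ with $0\le z\le n_0$ and $0\le a\le n_1-1$. By (i), both $J_d(k)$ and $J_d(k+1)$ are within $\zeta$ of $J_{d'}(z)$.

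Otherwise $n_1=0$, $n_2\ge1$ and $k\le n_0-1$. Taking $(z,b)=(k,1)$ and $(k+1,0)$ shows that both values are within $\zeta$ of $J_{d'}(k+1)$. ∎

### C.3 Proof of Lemma 2

Put $\eta=s\eta_0$. Since $\max w\ge1$, we may rescale so that $\max w=1$ without increasing any residual. An anchor exists, so $\Delta>m$.

**The weights are comparable.** Suppose $S\to S'$. For some $c\ne c'$, at least a fraction $t/K^2$ of the nodes are light, have label $c$, lie in $S$, and move to $S'$ under label $c'$. The corresponding star test gives
$$\eta\ge w(S)\frac t{K^2}-\frac{w(S')}\alpha,\qquad\text{so}\qquad w(S')\ge2\theta w(S)-\eta.$$
We have $\eta\le\theta^m$. By induction, a bin at distance $l\le m-1$ from a bin of weight 1 has weight at least $\theta^l$. Hence every weight is at least $r=\theta^{m-1}$.

**Lemma 3 applies.** Each anchor supplies an admissible pair with $d>m$ and $n_1+n_2\ge1$. Some such shape has density at least $\tau_0=\nu/\Delta^3$. Since $(m-1)(2\Delta+1)\le2m\Delta$,
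$$\eta_0\le\frac{\nu\,r^{2\Delta+1}}{8\Delta^5K^{2\Delta}}=\frac{r\tau}{4\Delta^2}.$$
Let $w(d,k)$ be the weight of the bin containing $k/d$. Then Lemma 3 holds with $\zeta\le s/\Delta^2$.

**Case $K\ge3$.** Since $d>m$, the ratios $0$ and $1/d$ lie in the same bin. Thus $D_d(0)=0$ and $J_d=D_d$. Part (ii) gives $|D_d(k)|\le2k\zeta$, so $\log w(d,\cdot)$ varies by at most $d(d-1)\zeta\le s$. Every bin contains some ratio $k/d$, again because $d>m$. The claim follows.

**Case $K=m=2$.** Let $b$ be the logarithm of the homophilic weight divided by the heterophilic weight. Then
$$J_d(k)=b\big(\mathbf 1[k=\lfloor d/2\rfloor]+\mathbf 1[d-1-k=\lfloor d/2\rfloor]\big).$$
Since $d\ge3$, the integer in parentheses is zero at $k=0$ and positive at $k=\lfloor d/2\rfloor$. Two consecutive values of $J_d$ therefore differ by at least $|b|$. Part (ii) gives $|b|\le2\zeta\le s$. ∎

## D Proof details of Theorem 1

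Set
$$s=\frac{\alpha\gamma}8,\qquad\eta=s\eta_0,\qquad\varepsilon=\frac{\alpha^2\eta}{2\Lambda},\qquad\delta=\frac{\kappa\alpha^2\eta^2}{4\Lambda^2}.$$
Since $\gamma\le1/\alpha$, we have $s\le1/8$, $\varepsilon\le\alpha/2$ and $\delta\le\gamma/2$. Let $\mathcal F$ contain the GNN of Lemma 1, with this $\varepsilon$, for each $T\in\mathcal T$ and each ordered pair $c\ne c'$.

Let $\lambda$ be any probability vector on the bins. Linking ensures $P_S>0$. Put $w_v=\lambda_S/P_S$ for $v\in S$. Then $\langle w_v\rangle=1$ and $\sum_S\lambda_S\Gamma_S=\langle w_v\Gamma_v\rangle$. There are two cases.

*Some residual exceeds $\eta$ in absolute value.* Order the two classes so that it is positive. By Lemma 1, a member of $\mathcal F$ has weighted gain at least
$$\kappa\Big(\frac{\varepsilon\eta}\Lambda-\frac{\varepsilon^2}{\alpha^2}\Big)=\delta.$$

*No residual does.* Lemma 2 gives $|w_v-1|\le e^s-1\le2s$. Also $\langle|\Gamma_v(f)|\rangle\le2/\alpha$, because $\Gamma_v(f)\le1/\alpha$ and its average is nonnegative. Therefore
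$$\langle w_v\Gamma_v(f)\rangle\ge\gamma-\frac{4s}\alpha=\frac\gamma2\ge\delta.$$

So for every $\lambda$, some member of the finite set $\mathcal F\cup\{f\}$ has weighted gain at least $\delta$. By the minimax theorem for matrix games, some convex combination of their gain vectors is at least $\delta$ in every coordinate. By concavity of the gain, the corresponding mixture does at least as well. Finally,
$$\delta=\frac{\kappa\alpha^4\gamma^2\nu^2\,\theta^{4m\Delta}}{2^{16}\Delta^{14}K^{8\Delta}B^{4\Delta}}\ge\gamma^2\nu^2(c_0t)^{4m\Delta}$$
for a suitable $c_0=c_0(K,\alpha,B,\kappa)>0$. ∎

## E Proof details of Theorem 2

Write $P(c,\omega)=\Pr(y_v=c,\ \omega_v=\omega)$. Let $k_c$ be the number of neighbors of the root with label $c$ in $\omega$. Take $\Delta$ to be the maximum degree.

**Part (a).** Given $\omega$, the inputs other than $x_v$ have a law that does not depend on $y_v$. Averaging the GNN over these inputs gives a probability vector $\bar f(\cdot\mid x,\omega)$.

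The Potts property says that $P(c,\omega)e^{-\beta k_c}=\pi_cZ(\omega)$ for some $Z(\omega)\ge0$. The weighted accuracy is therefore
$$\sum_\omega Z(\omega)\int\sum_c\pi_c\varphi_c(x)\bar f(c\mid x,\omega)\,dx.$$
The MLP maximizes each integrand, which proves (a).

**A zero-sum law forces Potts labels.** Suppose $\lambda\ge0$ is nonzero and $\sum_{d,k}\lambda_{d,k}\Gamma_{d,k}(f)\le0$ for every $R$-layer GNN. Put $w(d,k)=\lambda_{d,k}/P_{d,k}$, scaled to have maximum 1. Set $w=1$ on levels that do not occur.

Letting $\varepsilon\to0$ in Lemma 1 shows that every $R$-test has zero residual. For the test $\mathbf 1[\omega_v=\omega]$, this means that
$$w(d,k_c)\,P(c,\omega)/\pi_c\quad\text{does not depend on }c. \tag{4}$$

Now assume that $\lambda$ is positive. Since $R\ge3$, Lemma 3 applies to every occurring shape with $\eta=0$. Because $G$ is connected and not complete, every node has a neighbor with a different closed neighborhood. By part (ii), $J_d$ is constant for every occurring degree $d$. By part (i) and connectivity, all these constants are equal. Call their value $-2\beta$.

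If $K\ge3$, then $D_d(k)+D_d(0)=-2\beta$ for all $k$. Hence $D_d\equiv-\beta$, and $w(d,k)$ is proportional to $e^{-\beta k}$ for each $d$.

If $K=2$, put $\psi(k)=\log\big(w(d,k)/w(d,d-k)\big)$. Then $\psi(k+1)-\psi(k)=J_d(k)=-2\beta$ and $\psi(d)=-\psi(0)$. Hence $\psi(k)=-\beta k+\beta(d-k)$.

In both cases, (4) gives $P(c,\omega)\propto\pi_ce^{\beta k_c}$. This proves the first statement of (b).

**The remaining statements of (b).** Let $\mathcal C$ be the set of level-gain vectors of $R$-layer GNNs. It is convex and contains zero. Let $\mathcal K$ be the closure of the convex cone $\{u\Gamma-z:\ u\ge0,\ \Gamma\in\mathcal C,\ z\ge0\}$.

If $\mathcal K$ missed the probability simplex, strict separation would give a positive $\lambda$ with $\lambda\cdot\Gamma\le0$ on $\mathcal C$. We have just excluded this. So there is a probability vector $a$ such that, for every $\epsilon'>0$, some $u\Gamma$ is at least $a-\epsilon'$ in each coordinate. If there are $N$ levels, the largest coordinate of $u\Gamma$ is at least $1/N-\epsilon'$ and the smallest is at least $-\epsilon'$. Taking $\epsilon'$ small proves the second statement.

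Finally, suppose that the levels are linked and that $\mathcal C$ misses the open positive orthant. Separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot\Gamma\le0$ on $\mathcal C$. By (4), positivity of the weight passes along every arrow $S\to S'$. Hence $\lambda$ is positive, a contradiction. ∎

## F Proof details of the impossibility results

In this appendix the labels are $\pm1$ and $\pi$ is uniform. Fix the graph and all labels except $y_v$. The two possible input laws then differ only in $x_v$. Their total variation distance is $2\Phi(\rho/2)-1$, so every predictor satisfies
$$\Gamma_v(f)\big|_{y_v=+1}+\Gamma_v(f)\big|_{y_v=-1}\le0. \tag{5}$$

### F.1 Proof of Proposition 1

Take any connected $\Delta$-regular graph that is not complete. Draw a uniform sign $z$, and let each label independently equal $z$ with probability $1-t$.

Since $\Delta$ is odd, the two possible labels of a node put it in different bins. Each label has conditional probability at least $t$. Thus both bins have mass at least $t$, they are $t$-linked, and $\nu=1$.

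A node agrees with a random neighbor with probability at least $1-2t$. Classifying the average of their two features therefore has accuracy at least $\Phi(\rho/\sqrt2)-2t$. For $t\le\gamma_0/2$, this gives average gain at least
$$\gamma_0=\tfrac12\big(\Phi(\rho/\sqrt2)-\Phi(\rho/2)\big).$$

The event $\{y_v=z\}$ is independent of $z$ and the other labels. By (5), every predictor has nonpositive average gain on at least one of $\{y_v=z\}$ and $\{y_v\ne z\}$. These two events coincide with the two bins unless most neighbors of $v$ differ from $z$. That has probability at most $2^\Delta t^{(\Delta+1)/2}$. Since $|\Gamma_v|\le1$, dividing by the mass of the bin gives the claim. ∎

### F.2 Proof of Theorem 3

**Stars.** A *star* $s=(y;y_1,y_2,y_3)$ has a center label and three leaf labels. Under the law $\mathsf P$, the leaves are independent and uniform, and the center equals their majority with probability $3/4$.

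Call direction $l$ *pivotal* if the other two leaves disagree. The *$l$-type* of a star records $(y,y_l)$ and whether $l$ is pivotal. Its *reverse* exchanges $y$ and $y_l$. A type and its reverse have equal probability. This is trivial when $y=y_l$, and otherwise it follows from symmetry under negating all labels.

**Records.** A *record* is a tuple $(s;s_1,s_2,s_3)$. Draw $s$ from $\mathsf P$. Then, independently for each $l$, draw $s_l$ from $\mathsf P$ conditioned on its $l$-type being the reverse of the $l$-type of $s$. By the preceding symmetry, $(s,s_l)$ and $(s_l,s)$ have the same law. A record describes the labels on a cubic tree of depth two.

Given $s$, consider the two outer leaves of $s_l$. If $l$ is pivotal, they disagree, and the two orders are equally likely. Otherwise they agree, and they equal $y_l$ with probability $3/4$. In neither case does their law depend on the center $y$ of $s$. Consequently,
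$$\Pr(\text{the root is homophilic}\mid\text{all other labels in the record})=\tfrac34. \tag{6}$$

**The graph.** All probabilities above are rational. Choose an arbitrarily large finite multiset $U$ of records with exactly this distribution. For each $l$, symmetry gives an involution $\iota_l$ of $U$ that sends a record with $(s,s_l)=(a,b)$ to one with $(s,s_l)=(b,a)$.

Take the Heawood graph, which is cubic and bipartite with girth six, and properly color its edges with $1,2,3$. The nodes of $G$ are the pairs $(u,g)$, with $u\in U$ and $g$ a Heawood vertex. Join $(u,g)$ to $(\iota_lu,g')$ whenever $gg'$ has color $l$. Label $(u,g)$ with the center of $s(u)$. Since $G$ covers the Heawood graph, it is cubic and has girth at least six.

The color-$l$ neighbor of $(u,g)$ carries the center label of $s_l(u)$, which is leaf $l$ of $s(u)$. So the actual star of every node is its recorded star. Applying this to the neighbors shows that the labeled 2-view of $(u,g)$ is the record $u$. Exactly one quarter of the nodes are heterophilic, and every node is an anchor.

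**Gains.** Let $T_v$ be the majority label of the neighbors. With $w\equiv1$, its residual is $2\langle y_vT_v\rangle=1$, so Lemma 1 proves (a).

By (6), the non-root labels of the 2-view have the same law in both groups. The gain of a two-layer GNN depends only on these labels and $y_v$. The two values of $y_v$ correspond to the two groups, so averaging (5) proves (b). ∎

### F.3 Proof of Proposition 2

Let $O$ consist of the graph and all labels except $y_v$. Restrict to the event that the neighbors of $v$ split into classes of sizes $k$ and $d-k$. Let $c(O)$ be the class of size $k$. Bayes' rule gives
$$\frac{\Pr(y_v=c(O)\mid O)}{\Pr(y_v=-c(O)\mid O)}=\Big(\frac ab\Big)^{2k-d}\Big(\frac{1-a/n}{1-b/n}\Big)^{N},$$
where $N$ is the difference between the numbers of non-neighbors with labels $c(O)$ and $-c(O)$.

With probability $1-o(1)$ we have $|N|\le n^{2/3}$, and then the last factor is $1+o(1)$ uniformly. Both levels have probability bounded away from zero. The laws of $O$ on the two levels are therefore $o(1)$ apart in total variation.

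Replace them by a common law, which changes the accuracies by $o(1)$. The likelihood ratio between the two levels is then that of $N(\rho/2,1)$ against $N(-\rho/2,1)$. Predicting $c(O)$ is a test with power $A(d,k)$ and size $1-A(d,d-k)$. The Neyman–Pearson lemma gives the stated bound, since $u\mapsto\Phi(\rho-\Phi^{-1}(u))$ is uniformly continuous on $[0,1]$. ∎

### F.4 The non-degeneracy conditions are needed

In each example below, $m=2$ and neighbor labels are informative, so Lemma 1 gives a positive average gain. By (5), no predictor gains on both bins.

- **No anchors: cycles.** Take Potts labels with $\beta\ne0$. Give homophilic nodes weight $e^{-2\beta}$ and the others weight 1. The two labels of any node then have equal weighted conditional probability.
- **No anchors: cliques.** On the complete graph with four nodes, give a labeling with $j$ positive labels probability proportional to $3^{|j-2|}$. Given the other labels, each node is homophilic with probability $3/4$.
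- **Unlinked bins.** Take two four-node cliques, one labeled $+1$ and the other $-1$. Add a node with a uniform label, joined to one node of each clique. It is the only heterophilic node, and its label is independent of all the others.

## G Proof details of Proposition 3

Let $f^1,\dots,f^N$ be the GNNs, and let $f^0$ be the MLP. Define
$$U_{S,j}=\frac1n\sum_{v\in S}\big(f^j_v(y_v)-f^0_v(y_v)-\delta\big).$$
Its mean is $u_{S,j}=\frac1n\sum_vF_v$, where $F_v$ is a known function of the labels in the $R$-view of $v$, including $y_v$, and $|F_v|\le2$. Expand $F_v$ in label indicators and substitute the statistics $\xi$. This gives an unbiased estimate $\widehat u_{S,j}$ that uses no labels.

Both $U_{S,j}$ and $\widehat u_{S,j}$ are averages of bounded terms, and terms at distance greater than $2R$ are independent. Their variances are therefore $O(1/n)$. By Chebyshev's inequality and a union bound, all of them are within $\epsilon t/3$ of their means with probability at least $1-C/(n\epsilon^2)$.

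Choose mixture weights $a$ that maximize $\min_S\sum_ja_j\widehat u_{S,j}$. By assumption, some weights $a^*$ have $\sum_ja^*_ju_{S,j}\ge0$ for every $S$. On the event above, the maximum is thus at least $-\epsilon t/3$, and so $\sum_ja_jU_{S,j}\ge-\epsilon t$ for every $S$. The realized gain on $S$ is $\delta+\sum_ja_jU_{S,j}/P_S$, which is at least $\delta-\epsilon$. ∎

## H Limitation

Our results concern what GNNs with unrestricted updates can achieve. We do not show that gradient descent on a standard architecture finds the mixture, and we report no experiments. The mixture may give up most of the original average gain, and Proposition 1 shows that it sometimes must. For two classes, Theorem 1 covers only two bins. The accuracy guarantee assumes conditionally independent Gaussian features, whereas the cross-entropy guarantee uses randomly sampled training labels as inputs. Finding natural conditions under which the margin is polynomial in $1/\Delta$ remains open.
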